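\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}.\par\medskip}

\begin{document}

\title[One plug-in pair for all smooth divergence measures]{One Pair of
Density Estimators for All Smooth Divergence Measures: Plug-in Asymptotic
Normality at the Optimal Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ba, Lo and Ba state that wavelet plug-in estimators of $\phi$-divergence
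measures are asymptotically normal in dimension one when the smoothness
exceeds $1/2$. We determine how far the plug-in method can go in any
dimension $d$. From the two samples we construct, by linear programming,
one pair of densities that depends neither on $\phi$ nor on the Besov
smoothness $s$ and has the optimal sup-norm rate. Its plug-in values are
asymptotically normal and efficient, uniformly over the unit ball of $C^r$
functions $\phi$, whenever $r>2$ and $s>\max\{d/4,d/(2r-2)\}$. No estimator
can lower this threshold, and below it the same pair is minimax up to
logarithmic factors. Using the two samples jointly is essential: if each
density is estimated from its own sample, by any method, root-$n$
consistency fails at some fixed pair of densities as soon as $s<d/2$.
The R\'enyi, Tsallis and Kullback--Leibler measures are treated as
particular cases.
\end{abstract}

\maketitle

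\section{Introduction}

\subsection{General Introduction}

Let $p=(f,g)$ be a pair of probability density functions (\textit{pdf}'s)
on $D=[0,1]^d$. We study the $\phi$-divergence measures
\[
J_\phi(p)=\int_D\phi(f(x),g(x))\,dx .
\]
The main examples are the following.

\medskip\noindent (1) The $L_2^2$ measure, with $\phi(u,v)=(u-v)^2$.

\medskip\noindent (2) The Tsallis and R\'enyi families. With
$\mathcal I_\alpha=\int f^\alpha g^{1-\alpha}$, $\alpha>0$, $\alpha\ne1$,
they are
\[
\mathcal D_{T,\alpha}=\frac{\mathcal I_\alpha-1}{\alpha-1},\qquad
\mathcal D_{R,\alpha}=\frac{\log\mathcal I_\alpha}{\alpha-1}.
\]

\noindent (3) The Kullback--Leibler measure
$\mathcal D_{KL}=\int f\log(f/g)$, their common limit at $\alpha=1$.

\medskip\noindent As in much of the literature, we work under the

\medskip\noindent\textbf{Boundedness Assumption (BD)}. For given constants
$0<\kappa_1<1<\kappa_2$, we have $\kappa_1\le f,g\le\kappa_2$ on $D$.

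\medskip
The plug-in method estimates $p$ once, and evaluates every divergence of
interest at the estimated pair. The divergence need not be chosen in
advance. Moreover, if the estimated pair consists of \textit{pdf}'s, the
reported values obey all the inequalities that divergences obey.

The main theorem of Ba, Lo and Ba \cite[Theorem 3]{BLB} concerns this
method. For $d=1$ and $\phi\in C^2$, it states that plugging in two linear
wavelet estimators gives an asymptotically normal statistic, provided that
$f$, $g$ and $\nabla\phi(f,g)$ have Besov smoothness larger than
$1/2$.\footnote{The resolution $2^{j}\sim n^{1/4}$ of \cite{BLB} can give
$\int f_n^2$ a bias of order $n^{-s/2}$ at smoothness $s$, so a finer
resolution is needed for $1/2<s\le1$. No result of \cite{BLB} is used below.}
The proof needs the squared error of the density estimators to be
$o(n^{-1/2})$. In dimension $d$ this requires smoothness $s>d/2$, whereas
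root-$n$ estimation of a smooth divergence is possible down to $d/4$.

We close this gap. One pair of density estimators is efficient for all
smooth $\phi$ at once as soon as $s>d/4$. We also find the critical
smoothness when $\phi$ has only $r$ derivatives. Finally, we prove that
$d/2$ is a true barrier when, as in \cite{BLB}, each density is estimated
from its own sample.

\subsection{Statistical Estimation}

We observe two independent samples, $X_1,\dots,X_n$ from $f$ and
$Y_1,\dots,Y_m$ from $g$. We put
\[
N=\min(n,m),\qquad \lambda=\log N,
\]
and impose no relation between $n$ and $m$. Earlier work falls into two
groups.

\medskip\noindent\textbf{(A)} \emph{Estimators built for one functional.}
The threshold $d/4$ and the rate $N^{-4s/(4s+d)}$ below it go back to
\cite{BR88,BM}. They are attained by corrected estimators; see
\cite{Laurent,KP,TLRV} for one density and \cite{KKPW} for the root-$n$
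estimation of R\'enyi and Tsallis measures. Berrett and Samworth \cite{BS}
prove efficiency and asymptotic normality of weighted nearest neighbour
estimators of two-sample functionals, without (BD). Higher-order
corrections in Banach spaces are developed in \cite{KL,CK}, and \cite{HM}
corrects a Kullback--Leibler estimator under smoothness of the density
ratio alone. A condition of the type $s>d/(2r-2)$, for functionals of
smoothness $r$, already occurs in the white noise theory of \cite{INK}.
These estimators are not values of the functional at an estimated density.
Higher-order targeted likelihood \cite{vdL} does give such values, with an
estimated density that depends on the target.

\medskip\noindent\textbf{(B)} \emph{One estimator for many functionals.}
Plug-in properties of kernel, likelihood and wavelet estimators are proved
in \cite{GM,Nickl,GN}, and simultaneous debiasing is studied in \cite{Cho}.
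For nonlinear functionals, these methods need the second-order term to be
negligible, which here means $s>d/2$. The closest idea to ours is due to
Bickel and Ritov \cite{BR03}. Under abstract conditions, they merge a
rate-optimal estimator with given efficient estimators of a family of
functionals. For discrete distributions, plug-in estimators with optimal
sample complexity for several symmetric properties are obtained by linear
programming in \cite{VV,HJW} and by profile likelihood in \cite{ADOS}.

\medskip
Thus the threshold $d/4$ for a single smooth $\phi$ is not new. To our
knowledge, what is new is that one adaptive pair of densities attains the
optimal threshold and exponents for all $s$ and $r$ simultaneously
(Theorems \ref{th:rate} and \ref{th:clt}), and that separately built
estimators cannot (Theorem \ref{th:sep}).

Our construction follows the merging principle of \cite{BR03} and the
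moment matching idea of \cite{VV,HJW}. Unbiased estimation of trigonometric
polynomials is borrowed from the white noise analysis of \cite{LNS}, and
the use of several resolutions for cubic terms from \cite{KP,TLRV}. The
smoothness is selected in the manner of Lepski.

The remainder of this section defines the estimator. Section
\ref{sec:results} states the results and Section \ref{sec:cases} applies
them to the usual measures. Section \ref{sec:proofs} contains the proofs.
The standard facts (F1)--(F4) that they use are listed in Section
\ref{sec:annexe}.

\subsection{Wavelets estimation of \textit{pdf}'s}

Fix an integer $T>d$ and $L>0$. For $0<s<T$, the Besov space
$\mathcal B^s_{\infty,\infty}(D)$ consists of the continuous $w$ with
\[
|w|_s=\sup\{|y|^{-s}|\Delta_y^Tw(x)|:\ y\ne0,\ x\in D,\ x+Ty\in D\}<\infty,
\]
where $\Delta^T_y$ is the difference of order $T$. Let $\F_s$ be the set of
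continuous \textit{pdf}'s that satisfy (BD) and $|f|_s\le L$.

A \emph{resolution} is an integer $k=2^{jd}$, $j\ge0$. The letter $k$
always denotes a resolution, and $\langle x\rangle$ is the largest
resolution not exceeding $x$. Divide $D$ into $k$ equal dyadic cubes, called
\emph{cells}. Let $\Pi_k$ be the orthogonal projection onto the functions
that are polynomials of degree less than $T$ on each cell, and let $K_k$ be
its kernel. This is the multiwavelet analysis of \cite{Alpert}. For a
measure $\nu$ we write $\Pi_k\nu=\int K_k(\cdot,y)\,d\nu(y)$, and we identify
a function with the measure having that density. The linear wavelet
estimator of $p$ is
\[
\bar p_k=\Big(\frac1n\sum_{j\le n}K_k(\cdot,X_j),\
\frac1m\sum_{j\le m}K_k(\cdot,Y_j)\Big).
\]
For $h=(h_1,h_2)$, the two-sample empirical process is
\[
\G(h)=\frac1n\sum_{j\le n}h_1(X_j)-\int h_1f
+\frac1m\sum_{j\le m}h_2(Y_j)-\int h_2g .
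\]
Note that $\E|\G(h)|^2\le C\|h\|_2^2/N$ and
$\int h\cdot(\bar p_k-\Pi_kp)=\G(\Pi_kh)$.

Our estimator is built in three steps. We take $N$ large enough for all the
resolutions below to exist, and use the maximum norm on $\mathbb R^2$.

\medskip\noindent\textbf{Step 1. Test functions.}
For $\xi\in\frac{\pi}{2\kappa_2}\mathbb Z^2$ let
$e_\xi(u)=e^{\ii\xi\cdot u}$, $u\in\mathbb R^2$. For $l\ge0$, let
$\mathcal T_l$ be the space of real trigonometric polynomials with such
frequencies and $|\xi|\le2^l$. Let $\mathcal G_l$ be a regular grid of
$O(4^l)$ points in $[0,4\kappa_2]^2$, of mesh at most $2^{-l-1}$. For a linear
form $B$ on $\mathcal T_l$, put
\[
\|B\|_l=\sup\{|B(\psi)|:\ \psi\in\mathcal T_l,\ |\psi|\le1\text{ on }\mathcal G_l\}.
\]
For a pair of functions $q$, we denote by $J(q)$ the linear form
$\psi\mapsto J_\psi(q)$.

\medskip\noindent\textbf{Step 2. Estimates of $J(p)$ on $\mathcal T_l$.}
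Let $2^l\le N^{1/4}$ and
\[
k_l=\langle N4^{-l}\lambda^{-4}\rangle,\qquad \Pi=\Pi_{k_l},\qquad K=K_{k_l}.
\]
List all the observations as $Z_1,\dots,Z_{n+m}$. Given $|\xi|\le2^l$, put
$t_j=\xi_1/n$ if $Z_j$ is in the first sample and $t_j=\xi_2/m$ otherwise.
Let
\[
U(x)=\prod_{j}\big(1+\ii t_jK(x,Z_j)\big),
\]
and let $U_j$ be the same product without its $j$-th factor. The product
$U(x)$ is an almost unbiased estimator of $e_\xi(\Pi p(x))$. Define
\begin{equation}\label{eq:J1}
\widehat J_{l,k_l}(e_\xi)=\int U+\sum_j\ii t_j\,(U_j-\Pi U_j)(Z_j).
\end{equation}

The following further corrections matter only when $s<d/4$. Split each
sample into four nearly equal parts. For $a=1,2,3$, let $P_a,Q_a$ be the
empirical measures of the $a$-th parts, and put
$\nu_a=\ii(\xi_1P_a+\xi_2Q_a)$ and $\mu_a=\nu_a-\Pi\nu_a$. Let $U^*$ be the
product $U$ computed from the fourth parts, with their sizes in place of
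$n,m$. For $k_l<k\le N^2$ and $k'=\langle\sqrt{kk_l}\rangle$, define
\begin{equation}\label{eq:J2}
\begin{split}
\widehat J_{l,k}(e_\xi)=\widehat J_{l,k_l}(e_\xi)
&+\int U^*\,(\Pi_k\mu_2)\,d\big(\mu_1-\tfrac12\Pi_k\mu_1\big)\\
&+\int U^*\,(\Pi_{k'}\mu_3)(\Pi_{k'}\mu_2)\,
d\big(\tfrac12\mu_1-\tfrac13\Pi_{k'}\mu_1\big).
\end{split}
\end{equation}
Changing $\xi$ into $-\xi$ conjugates these numbers, so they define real
linear forms on $\mathcal T_l$.

For a trial smoothness $\sigma>0$, put $b_l=2^lk_l^{-\sigma/d}$. Call the
level $l$ \emph{active} if $2^l\le N^{1/4}$ and $b_l\le1$. Let
$\eta_l=\lambda^{-1}$ if $l\le\sqrt\lambda$, and $\eta_l=\lambda^2$
otherwise. The tolerances are
\begin{align*}
\tau_{l,k_l}&=\eta_l4^lN^{-1/2}+\lambda b_l^2,\\
\tau_{l,k}&=\lambda^2\big(4^lN^{-1/2}+8^l\sqrt k/N+4^lk^{-2\sigma/d}+b_l^4\big),
\qquad k_l<k\le N^2 .
\end{align*}

\noindent\textbf{Step 3. Fitting a pair of densities.}
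Let $\mathcal R=[\kappa_1/2,2\kappa_2]^2$. Let $\mathcal V$ be a regular grid
of $O(N^2)$ points in $\mathcal R$, of mesh at most $1/N$, containing the
corners. Divide $D$ into dyadic \emph{small cubes} $I$, with centres $x_I$
and common side in $(N^{-2}/2,N^{-2}]$.

Consider arrays $\pi=(\pi_{I,u})$ in which each $\pi_{I,\cdot}$ is a
probability vector on $\mathcal V$. Such an array defines a step function
$q:D\to\mathcal R$: cut each $I$ into slabs of relative volumes $\pi_{I,u}$,
and give $q$ the value $u$ on the corresponding slab. Let $q^\circ$ be equal
to $\sum_u\pi_{I,u}u$ on $I$, and put
$k_*=\langle(N/\lambda)^{d/(2T+d)}\rangle$. The set $\mathcal C_\sigma$
consists of the arrays with $\int q=(1,1)$ that satisfy the following
conditions.

\begin{itemize}
\item[(C1)] If $\pi_{I,u}>0$, then
$|u-\bar p_k(x_I)|\le A(\sqrt{k\lambda/N}+k^{-\sigma/d})$ for all
$k\le N/\lambda$.
\item[(C2)] At every $x_I$, $|\Pi_kq^\circ-\bar p_k|$ is at most $A/N$ for
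$k=k_*$, and at most $A\sqrt{k\lambda/N}$ for $k_*<k\le N/\lambda$.
\item[(C3)] $\|J(q)-\widehat J_{l,k}\|_l\le\tau_{l,k}$ for all active $l$ and
all $k_l\le k\le N^2$.
\end{itemize}
Here $A$ is a large constant depending only on $d,T,L,\kappa_2$. The sets
$\mathcal C_\sigma$ decrease as $\sigma$ increases.

Take the largest $\sigma\in\{1/\lambda,2/\lambda,\dots\}\cap(0,T)$ for which
$\mathcal C_\sigma$ is not empty, and the lexicographically first array in
that compact set. \textbf{Our estimator $\hat p=(\hat f,\hat g)$ is the
corresponding $q$.} If there is no such $\sigma$, we put $\hat p=(1,1)$.

Both $\hat f$ and $\hat g$ are \textit{pdf}'s, and they depend only on the
data and on $d,T,L,\kappa_1,\kappa_2$. The quantities $J(q)$ and $q^\circ$ are
linear in $\pi$. By duality, $\|B\|_l\le\tau$ means that
$B(\psi)=\sum_{u\in\mathcal G_l}w_u\psi(u)$ on $\mathcal T_l$ for some weights
with $\sum|w_u|\le\tau$. Hence each $\mathcal C_\sigma$ is described by a
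linear program of size polynomial in $N$.

\section{Results}\label{sec:results}

\subsection{Main Results}

We write $\|\phi\|_r$ for the H\"older norm of order $r$ on $\mathcal R$
(for an integer $r$, the derivatives of order $r-1$ are Lipschitz). Put
\[
\gamma(s,r)=\min\Big\{\frac12,\ \frac{4s}{4s+d},\ \frac{rs}{2s+d}\Big\},\qquad
s_*(r)=\max\Big\{\frac d4,\ \frac d{2r-2}\Big\}.
\]
Then $s_*(r)<d/2$ for $r>2$, and $s_*(r)=d/4$ for $r\ge3$. Also,
$\gamma(s,r)<1/2$ exactly when $s<s_*(r)$.

\emph{With high probability} means with probability tending to one as
$N\to\infty$, uniformly over $f,g\in\F_s$. The constants $c,C>0$ may depend
on $s,r,d,T,L,\kappa_1,\kappa_2$.

\head{I - Statements of the main results}

First, $\hat p$ has the minimax sup-norm rate and is efficient for linear
functionals.

\begin{theorem}\label{th:dens}
Let $0<s<T$ and $f,g\in\F_s$. With high probability,
\[
\|\hat p-p\|_\infty\le C(\log N/N)^{s/(2s+d)} .
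\]
If $h_1,h_2\in\mathcal B^t_{\infty,\infty}(D)$ for some $t>d/2$, then
$\int h\cdot(\hat p-p)=\G(h)+o_\PP(N^{-1/2})$.
\end{theorem}

Next come the rates, for all divergences simultaneously.

\begin{theorem}\label{th:rate}
Let $0<s<T$ and $r\ge2$. With high probability,
\[
\sup_{\|\phi\|_r\le1}|J_\phi(\hat p)-J_\phi(p)|\le(\log N)^CN^{-\gamma(s,r)}.
\]
\end{theorem}

Our main result is the asymptotic normality. Given $\phi$, let
\[
(h_1,h_2)=\nabla\phi(p),\qquad V_1=\Var\,h_1(X_1),\qquad V_2=\Var\,h_2(Y_1).
\]

\begin{theorem}\label{th:clt}
Let $r>2$ and $s_*(r)<s<T$. With high probability,
\begin{equation}\label{eq:lin}
\sup_{\|\phi\|_r\le1}\big|J_\phi(\hat p)-J_\phi(p)-\G(\nabla\phi(p))\big|
\le\frac C{\sqrt N\log N}.
\end{equation}
In particular, if $f,g\in\F_s$, $\|\phi\|_r<\infty$ and $V_1,V_2>0$, then as
$n,m\to\infty$,
\begin{equation}\label{eq:clt}
\Big(\frac{nm}{mV_1+nV_2}\Big)^{1/2}
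\big(J_\phi(\hat f,\hat g)-J_\phi(f,g)\big)\rightsquigarrow\mathcal N(0,1),
\end{equation}
and $V_1,V_2$ may be replaced by their values at $\hat p$.

The limit \eqref{eq:clt} also holds for $\phi\in C^2$ with $V_1,V_2>0$,
provided that $s>d/2$ and $h_1,h_2\in\mathcal B^t_{\infty,\infty}(D)$ for some
$t>d/2$.
\end{theorem}

For $d=1$, the last assertion has the smoothness hypotheses of \cite{BLB}.
The variance $V_1/n+V_2/m$ is the local asymptotic minimax bound; see
\cite{BS}.

\head{II - Optimality}

The exponent $\gamma(s,r)$, and hence the threshold $s_*(r)$, cannot be
improved, even by estimators that know $\phi$ and $s$ and are not of plug-in
form.

\begin{theorem}\label{th:low}
Let $0<s<T$ and $r\ge2$. For all large $N$,
\[
\sup_{\|\phi\|_r\le1}\ \inf_{\widehat J}\ \sup_{f,g\in\F_s}
\PP\Big(|\widehat J-J_\phi(p)|\ge c(\log N)^{-r}N^{-\gamma(s,r)}\Big)\ge\frac14,
\]
where the infimum is over all estimators.
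\end{theorem}

In our construction, $\hat f$ depends on the sample from $g$, which carries
no information about $f$. The next theorem shows that such a dependence
cannot be avoided. It uses the following condition.

\medskip\noindent C-$\phi$. The function $\phi$ is $C^2$ and nonnegative on
$(0,\infty)^2$, vanishes on the diagonal, and satisfies
$\partial_u\partial_v\phi<0$.

\begin{theorem}\label{th:sep}
Let $0<s<T$, let $m=n$, and assume C-$\phi$. Let $f_n$ be any estimator based
on $X_1,\dots,X_n$ only, and $g_n$ any estimator based on $Y_1,\dots,Y_n$
only, both with values in a fixed compact subinterval of $(0,\infty)$. They
may depend on $\phi$ and $s$. For every positive sequence
$\varepsilon_n=o(n^{-2s/(2s+d)})$ there are fixed $f,g\in\F_s$ such that
\[
\varepsilon_n^{-1}\big(J_\phi(f_n,g_n)-J_\phi(f,g)\big)
\]
is not bounded in probability. For $\phi(u,v)=(u-v)^2$, this holds for
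arbitrary $L_2(D)$-valued estimators, and one can choose $f\ne g$.
\end{theorem}

For $s<d/2$ we may take $\varepsilon_n=n^{-1/2}$. So no choice of wavelets,
resolutions, kernels or thresholds, applied to each sample separately, can
extend \eqref{eq:clt} below $d/2$. This is so even for the $L_2^2$ measure at
fixed pairs with $V_1,V_2>0$.

\begin{remark}
For $s\le d/2$ the rate in Theorem \ref{th:sep} is exact. Let
$\phi\in C^\infty$, $h=\nabla\phi(p)$ and $k\asymp N^{d/(2s+d)}$. With high
probability $\bar p_k$ takes its values in $\mathcal R$, and then
\[
J_\phi(\bar p_k)-J_\phi(p)=\G(\Pi_kh)-\int(h-\Pi_kh)\cdot(p-\Pi_kp)
+O(\|\bar p_k-p\|_2^2).
\]
The last two terms are $O_\PP(N^{-2s/(2s+d)})$. The critical smoothness of
the plug-in method is therefore $d/2$ for separate estimators and $d/4$ for
joint ones.
\end{remark}

\begin{remark}
We do not settle the boundary case $s=s_*(r)$, nor the exact logarithmic
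factors in Theorem \ref{th:rate}. The linear programs are large, and we make
no claim about their performance at moderate sample sizes.
\end{remark}

\section{Particular cases}\label{sec:cases}

\head{A - R\'enyi and Tsallis families}

We have $\mathcal D_{T,\alpha}=J_{\phi_\alpha}$ on pairs of \textit{pdf}'s,
where
\[
\phi_\alpha(u,v)=\frac{u^\alpha v^{1-\alpha}-\alpha u-(1-\alpha)v}{\alpha-1},
\qquad \phi_1(u,v)=u\log\frac uv-u+v .
\]
This function is $C^\infty$ in $(\alpha,u,v)\in(0,\infty)^3$. For
$\alpha\ne1$,
\[
V_1=\frac{\alpha^2(\mathcal I_{2\alpha-1}-\mathcal I_\alpha^2)}{(\alpha-1)^2},
\qquad V_2=\mathcal I_{2\alpha}-\mathcal I_\alpha^2,
\]
and both are positive when $f\ne g$.

\begin{corollary}
Let $d/4<s<T$ and $f,g\in\F_s$. Uniformly for $\alpha$ in a compact subset of
$(0,\infty)$,
\begin{align*}
\mathcal D_{T,\alpha}(\hat p)-\mathcal D_{T,\alpha}(p)
&=\G(\nabla\phi_\alpha(p))+o_\PP(N^{-1/2}),\\
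\mathcal D_{R,\alpha}(\hat p)-\mathcal D_{R,\alpha}(p)
&=\mathcal I_\alpha^{-1}\G(\nabla\phi_\alpha(p))+o_\PP(N^{-1/2}).
\end{align*}
If $f\ne g$, then \eqref{eq:clt} holds for $\mathcal D_{T,\alpha}$, and for
$\mathcal D_{R,\alpha}$ with $V_1,V_2$ divided by $\mathcal I_\alpha^2$.
\end{corollary}

The first line is \eqref{eq:lin} with $r=3$. The second follows by expanding
$y\mapsto\log(1+(\alpha-1)y)/(\alpha-1)$, with Theorem \ref{th:rate} bounding
the quadratic remainder. The estimated R\'enyi curve is that of two genuine
\textit{pdf}'s, so it is nonnegative and nondecreasing in $\alpha$ for every
sample.

\head{B - Kullback--Leibler Measure}

\begin{corollary}
Let $d/4<s<T$ and let $f\ne g$ belong to $\F_s$. Then \eqref{eq:clt} holds for
$\mathcal D_{KL}$, with $V_1=\int f\log^2(f/g)-\mathcal D_{KL}^2$ and
$V_2=\int f^2/g-1$.
\end{corollary}

Since $\partial_u\partial_v\phi_\alpha=-\alpha u^{\alpha-1}v^{-\alpha}$, every
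$\phi_\alpha$ satisfies C-$\phi$. Theorem \ref{th:sep} therefore applies to
all the measures of this section, when $f_n$ and $g_n$ are \textit{pdf}'s.

\section{Proofs}\label{sec:proofs}

\head{A - Two lemmas}

In Parts A to C, $f,g\in\F_s$, $N$ is large, and $\sigma$ is the largest
multiple of $1/\lambda$ not exceeding $s$. Active levels, $b_l$ and
$\tau_{l,k}$ refer to this deterministic $\sigma$. For $k\le N^2$,
\[
k^{-s/d}\le k^{-\sigma/d}\le Ck^{-s/d}.
\]
Every $l\le\sqrt\lambda$ is active and has $b_l\le N^{-c}$. Put
$\Lambda(\psi)=\G(\nabla\psi(p))$.

By (F3), the $\psi$ in the definition of $\|B\|_l$ satisfy
$\|\psi\|_\infty\le2$. Parseval's identity and the Cauchy--Schwarz inequality
then give, for any random linear form $B$,
\begin{equation}\label{eq:pars}
\E\|B\|_l^2\le4\sum_{|\xi|\le2^l}\E|B(e_\xi)|^2
\le C4^l\max_{|\xi|\le2^l}\E|B(e_\xi)|^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:Lam}
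\E\|\Lambda\|_l^2\le C16^l/N\qquad\text{for all }l\ge0 .
\end{equation}

\begin{lemma}\label{lem:est}
For every active $l$,
\begin{align}
\big(\E\|\widehat J_{l,k_l}-J(p)-\Lambda\|_l^2\big)^{1/2}
&\le C\big\{b_l^2+4^lN^{-1/2}(\lambda^{-2}+b_l)\big\},\label{eq:a}\\
\big(\E\|\widehat J_{l,k}-J(p)-\Lambda\|_l^2\big)^{1/2}
&\le C\lambda^{-2}\tau_{l,k},\qquad k_l<k\le N^2.\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
Fix $|\xi|\le2^l$. Let $\rho_j\in\{f,g\}$ be the \textit{pdf} of $Z_j$, and
let $\E_j$ denote integration over $Z_j$. By (F1),
\[
\sum_jt_j^2\le2\cdot4^l/N,\qquad
\sum_j|t_j|\,\|\rho_j-\Pi\rho_j\|_\infty\le Cb_l .
\]
For a set $S$ of indices, put
\[
M_S=\prod_{j\notin S}(1+\ii t_j\Pi\rho_j),\qquad
W_S=M_S+\sum_{j\notin S}\ii t_jM_{S\cup\{j\}}(\rho_j-\Pi\rho_j).
\]
Take logarithms and use $\sum_jt_j\Pi\rho_j=\xi\cdot\Pi p$. Uniformly on $D$,
\begin{equation}\label{eq:M}
|M_S|\le C,\quad |W_S-M_S|\le Cb_l,\quad\text{and}\quad
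M_S=e_\xi(\Pi p)+O(4^l/N)\ \text{ if }|S|\le1 .
\end{equation}

\emph{Mean of \eqref{eq:J1}.} With $R_0=p-\Pi p$, the mean is
\begin{equation}\label{eq:mean}
\int W_\emptyset=\int\big\{e_\xi(\Pi p)+\nabla e_\xi(\Pi p)\cdot R_0\big\}
+O(4^l/N).
\end{equation}
By \eqref{eq:pars}, the last term defines a form of norm
$O(8^l/N)=O(4^lN^{-3/4})$. For $\psi\in\mathcal T_l$ with $\|\psi\|_\infty\le2$,
Taylor's formula and Bernstein's inequality (F3) show that
$\int\{\psi(\Pi p)+\nabla\psi(\Pi p)\cdot R_0\}$ is within
$C4^l\|R_0\|_\infty^2\le Cb_l^2$ of $J_\psi(p)$.

\emph{Fluctuation of \eqref{eq:J1}.} Write each factor of $U$ and $U_j$ as its
mean plus a centred term, and expand. In the $j$-th summand of
\eqref{eq:J1}, also split the evaluation at $Z_j$ by $\E_j+(1-\E_j)$. This
gives the Hoeffding decomposition
\[
\widehat J_{l,k_l}(e_\xi)=\int W_\emptyset+
\sum_{S\ne\emptyset}\Big(\prod_{j\in S}\ii t_j(1-\E_j)\Big)H_S ,
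\]
whose terms are orthogonal, where
\[
H_S=\int W_S\prod_{j\in S}K(\cdot,Z_j)+
\sum_{j\in S}\Big[(1-\Pi)\Big(M_S\prod_{j'\in S\setminus\{j\}}K(\cdot,Z_{j'})\Big)\Big](Z_j).
\]
By (F1) and \eqref{eq:M}, $|H_S|\le C^{|S|}k_l^{|S|-1}$. Moreover $H_S=0$
unless all the $Z_j$, $j\in S$, fall in one cell, an event of probability at
most $(\kappa_2/k_l)^{|S|-1}$. Hence $\E|H_S|^2\le C^{|S|}k_l^{|S|-1}$. The
operators $1-\E_j$ are contractions of $L_2(\PP)$, so the terms with
$|S|\ge2$ have total variance at most
\[
\sum_{a\ge2}\frac{(C4^l/N)^ak_l^{a-1}}{a!}
\le C\,\frac{4^l}N\cdot\frac{4^lk_l}N\le\frac{C4^l}{N\lambda^4}.
\]
For singletons, \eqref{eq:M} gives
\[
H_{\{j\}}=\big[M_{\{j\}}+\Pi(W_{\{j\}}-M_{\{j\}})\big](Z_j)
=e_\xi(p(Z_j))+O(b_l+4^l/N).
\]
Since $\Lambda(e_\xi)=\sum_j\ii t_j(1-\E_j)e_\xi(p(Z_j))$, we obtain
\[
\Var\big(\widehat J_{l,k_l}(e_\xi)-\Lambda(e_\xi)\big)
\le C4^lN^{-1}(\lambda^{-4}+b_l^2).
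\]
With \eqref{eq:pars} and the bound on the mean, this proves \eqref{eq:a}.

\emph{Mean of \eqref{eq:J2}.} Put $y=\ii\xi\cdot R_0$, $y_1=\Pi_{k'}y$ and
$y_2=\Pi_ky$. These functions are $O(b_l)$, and $\E\mu_a=y$. By independence
of the four parts, the two integrals in \eqref{eq:J2} have total mean
\[
\int e_\xi(\Pi p)\big(y_2y-\tfrac12y_2^2+\tfrac12y_1^2y-\tfrac13y_1^3\big)+O(4^l/N).
\]
The expression in parentheses equals
\[
\tfrac12y^2+\tfrac16y^3-\tfrac12(y-y_2)^2-\tfrac16(y-y_1)^2(y+2y_1).
\]
Add \eqref{eq:mean} and extend by linearity. Let $R_1=p-\Pi_{k'}p$ and
$R_2=p-\Pi_kp$. Up to a form of norm $O(8^l/N)$, we find that
$\E\widehat J_{l,k}(\psi)$ is the integral of
\[
\sum_{a=0}^3\frac{\nabla^a\psi(\Pi p)[R_0,\dots,R_0]}{a!}
-\frac{\nabla^2\psi(\Pi p)[R_2,R_2]}2
-\frac{\nabla^3\psi(\Pi p)[R_1,R_1,3R_0-2R_1]}6 .
\]
Let $\|\psi\|_\infty\le2$. The sum is $\psi(p)+O(b_l^4)$, and the second term
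is $O(4^lk^{-2\sigma/d})$. Since $k'^2\asymp kk_l$, the third term is
$O(b_l^2\,2^lk^{-\sigma/d})$, the geometric mean of these two bounds.
Therefore
\[
\|\E\widehat J_{l,k}-J(p)\|_l\le C(b_l^4+4^lk^{-2\sigma/d}+8^l/N).
\]

\emph{Fluctuation of \eqref{eq:J2}.} For a deterministic $w$ and any
resolution $k''$, we have
\begin{gather*}
\Var\int w\,d\mu_a+\Var\int w\,\Pi_{k''}\mu_a\le C\frac{4^l}N\|w\|_2^2,\qquad
\E|\Pi_{k''}\mu_a(x)|^2\le C\Big(1+\frac{4^lk''}N\Big),\\
\E|U^*(x)|^2\le e^{C4^lk_l/N}\le C,\qquad
\Var\int wU^*\le C\frac{4^l}N\|w\|_\infty^2 .
\end{gather*}
The first bound holds because projections contract $L_2$. The second follows
from the first with $w=K_{k''}(x,\cdot)$. The third uses the independence of
the factors. The fourth is the Hoeffding computation above, with
$H_S=\int wM_S\prod_{j\in S}K(\cdot,Z_j)$.

Now integrate out parts $1,2,3,4$ in this order. The variance of each
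integral in \eqref{eq:J2} is the sum of the four expected conditional
variances. At each stage, the parts already integrated out contribute bounded
deterministic factors, and the remaining factors are independent. The four
bounds therefore give a variance at most
\[
C\frac{4^l}N\Big\{1+\frac{4^lk}N+\Big(1+\frac{4^lk'}N\Big)^2\Big\}
\le C\frac{4^l}N\Big(1+\frac{4^lk}N\Big),
\]
where we used $k'^2\le kk_l$ and $4^lk_l\le N$. Together with the fluctuation
of \eqref{eq:J1} and with \eqref{eq:pars}, this proves \eqref{eq:b}.
\end{proof}

We next show that all these estimates are compatible with one pair of
densities. The true pair need not satisfy (C3), since at low levels the
tolerances can be smaller than the sampling error. We use a random
perturbation of it instead.

\begin{lemma}\label{lem:feas}
With high probability, the array defining $\hat p$ belongs to
$\mathcal C_\sigma$, and
\begin{align}
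\|\bar p_k-\Pi_kp\|_\infty&\le A_0\sqrt{k\lambda/N}
&&\text{for all }k\le N/\lambda,\label{eq:sup}\\
\|J(\hat p)-J(p)-\Lambda\|_l&\le2\tau_{l,k}
&&\text{for all active $l$ and }k_l\le k\le N^2,\label{eq:fit}
\end{align}
where $A_0$ depends only on $d,T,\kappa_2$.
\end{lemma}

\begin{proof}
On a cell, expand $\bar p_k-\Pi_kp$ in a bounded orthogonal polynomial basis.
Each coefficient is an average of at least $N$ independent centred variables
whose size and variance are $O(k)$. Bernstein's exponential inequality and a
union bound over $O(N)$ coefficients give \eqref{eq:sup}.

The right side of \eqref{eq:a} is at most $C\tau_{l,k_l}/\lambda$. There are
$O(\lambda)$ active levels and $O(\lambda^2)$ pairs $(l,k)$. By Lemma
\ref{lem:est} and Chebyshev's inequality, with probability $1-O(1/\lambda)$,
\begin{equation}\label{eq:e1}
\|\widehat J_{l,k}-J(p)-\Lambda\|_l\le\tau_{l,k}/3\qquad\text{for all these pairs.}
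\end{equation}

Define
\[
\tilde p=p+\bar p_{k_*}-\Pi_{k_*}p .
\]
Then $\int\tilde p=(1,1)$. On the event \eqref{eq:sup},
\begin{equation}\label{eq:til}
\|\tilde p-p\|_\infty\le A_0(\lambda/N)^{T/(2T+d)}\le A_0(\lambda/N)^{1/3},
\end{equation}
so $\tilde p$ takes its values in $\mathcal R$. For $\psi\in\mathcal T_l$ with
$\|\psi\|_\infty\le2$, Taylor's formula gives
\[
J_\psi(\tilde p)-J_\psi(p)-\Lambda(\psi)
=\G\big((\Pi_{k_*}-1)\nabla\psi(p)\big)+O\big(4^l(\lambda/N)^{2/3}\big).
\]
By (F1), $p$ oscillates by at most $N^{-c}$ on each cell of resolution $k_*$.
Hence $\|(\Pi_{k_*}-1)\nabla e_\xi(p)\|_2\le C2^l\min(1,2^lN^{-c})$. By
\eqref{eq:pars}, the first term on the right is a form whose norm has second
moment at most
\[
C16^lN^{-1}\min(1,4^lN^{-2c})\le C\lambda^{-4}(\eta_l4^lN^{-1/2})^2 .
\]
Since $\eta_l4^lN^{-1/2}\le\tau_{l,k}$ for every $k$, with high probability
\begin{equation}\label{eq:e2}
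\|J(\tilde p)-J(p)-\Lambda\|_l\le\tau_{l,k}/3\qquad\text{for all the pairs }(l,k).
\end{equation}

Assume \eqref{eq:sup}, \eqref{eq:e1} and \eqref{eq:e2}. We exhibit an element
of $\mathcal C_\sigma$. Choose $x$ uniformly in $I$, and round $\tilde p(x)$ at
random to a neighbouring point of $\mathcal V$, without bias. Let
$\pi_{I,\cdot}$ be the law of the result. The function $q^\circ$ then has the
same averages as $\tilde p$ on the small cubes, so $\int q=(1,1)$.

We have $\|J(q)-J(\tilde p)\|_l\le C2^l/N\le\tau_{l,k}/3$. With \eqref{eq:e1}
and \eqref{eq:e2}, this gives (C3).

By (F2), $\Pi_kq^\circ=\Pi_k\tilde p+O(1/N)$. For $k\ge k_*$,
\[
\Pi_k\tilde p-\bar p_k=(\bar p_{k_*}-\Pi_{k_*}p)-(\bar p_k-\Pi_kp),
\]
which vanishes for $k=k_*$. Together with \eqref{eq:sup}, this gives (C2).

If $\pi_{I,u}>0$, then $u$ is within $1/N$ of $\tilde p(x)$ for some $x\in I$.
By (F1), (F2), \eqref{eq:sup} and \eqref{eq:til},
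\[
|u-\bar p_k(x_I)|\le C'\big\{N^{-1}+(\lambda/N)^{T/(2T+d)}+k^{-\sigma/d}
+\sqrt{k\lambda/N}\big\}.
\]
For every $k$ we have $(\lambda/N)^{T/(2T+d)}\le k^{-T/d}+\sqrt{k\lambda/N}$,
so (C1) follows. The constants in the checks of (C1) and (C2) depend only on
$d,T,L,\kappa_2$, and this fixes $A$.

Thus $\mathcal C_\sigma$ is not empty. The selected smoothness is then at
least $\sigma$, and the selected array lies in $\mathcal C_\sigma$ because the
sets are nested. Finally, (C3) and \eqref{eq:e1} give \eqref{eq:fit}.
\end{proof}

\head{B - Proof of Theorem \ref{th:dens}}

We work on the event of Lemma \ref{lem:feas}. By (C1), (F1), (F2) and
\eqref{eq:sup},
\[
\|\hat p-p\|_\infty\le C(\sqrt{k\lambda/N}+k^{-s/d})\qquad\text{for all }k\le N/\lambda .
\]
The choice $k=\langle(N/\lambda)^{d/(2s+d)}\rangle$ proves the first claim.

For the second, we may assume $t<T$. Put $\bar k=\langle N/\lambda\rangle$. By
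(C2) and (F2), $\Pi_{k_*}\hat p=\bar p_{k_*}+O(1/N)$, and
$\|\Pi_k(\hat p-p)\|_\infty\le C\sqrt{k\lambda/N}$ for $k_*<k\le\bar k$. Write
\[
h=\Pi_{k_*}h+\sum_{k_*<k\le\bar k}(\Pi_k-\Pi_{k/2^d})h+(h-\Pi_{\bar k}h).
\]
By (F1),
\[
\int h\cdot(\hat p-p)=\G(\Pi_{k_*}h)
+O\Big(\frac1N+\sum_{k>k_*}k^{-t/d}\sqrt{\frac{k\lambda}N}+\bar k^{-t/d}\Big).
\]
The sum is geometric, $t>d/2$, and $k_*$ grows like a power of $N$. So the
remainder is $o(N^{-1/2})$. Lastly, $\G(\Pi_{k_*}h-h)=o_\PP(N^{-1/2})$ because
$\|\Pi_{k_*}h-h\|_2\to0$. \hfill$\blacksquare$

\head{C - Proofs of Theorems \ref{th:rate} and \ref{th:clt}}

Put $x_*=N^{s/(2s+d)}$, and write $x=2^l$. The active levels form a segment
$0\le l<l^*$. The definitions of $k_l$ and $b_l$ give, for $l<l^*$,
\begin{equation}\label{eq:bl}
x\le x_*,\qquad b_l\le\lambda^C(x/x_*)^{1+2s/d},
\end{equation}
and they also give $2^{l^*}\ge\min(N^{1/4},\lambda^{-C}x_*)$.

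Let $\|\phi\|_r\le1$, and write $\phi=\sum_l\phi_l$ as in (F3). Both $p$ and
$\hat p$ take their values in $\mathcal R$. The inactive levels contribute
\begin{equation}\label{eq:tail}
\sum_{l\ge l^*}|J_{\phi_l}(\hat p)-J_{\phi_l}(p)|\le C2^{-rl^*}
\le CN^{-r/4}+\lambda^Cx_*^{-r}.
\end{equation}
By \eqref{eq:fit}, the active levels contribute
\begin{equation}\label{eq:head}
\sum_{l<l^*}|J_{\phi_l}(\hat p)-J_{\phi_l}(p)-\Lambda(\phi_l)|
\le C\sum_{l<l^*}2^{-rl}\min_k\tau_{l,k}.
\end{equation}
A power of $x$ is largest on $[1,x_*]$ at an endpoint. So \eqref{eq:bl} yields
\begin{equation}\label{eq:end}
2^{-rl}b_l^a\le\lambda^C\big(N^{-as/d}+x_*^{-r}\big),\qquad a=2,4 .
\end{equation}

\emph{Proof of Theorem \ref{th:clt}.} Take $k=k_l$ in \eqref{eq:head}. Since
$r>2$,
\[
\sum_l2^{(2-r)l}\eta_l\le C\lambda^{-1}+C\lambda^22^{-(r-2)\sqrt\lambda}\le C/\lambda .
\]
The condition $s>s_*(r)$ says that $N^{-2s/d}+x_*^{-r}=O(N^{-1/2-c})$. By
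\eqref{eq:end}, the right sides of \eqref{eq:tail} and \eqref{eq:head} are
therefore $O(\lambda^{-1}N^{-1/2})$. It remains to bound
\[
\sum_{l\ge l^*}|\Lambda(\phi_l)|\le C\sum_{l\ge l^*}2^{-rl}\|\Lambda\|_l .
\]
The right side does not depend on $\phi$. By \eqref{eq:Lam}, its expectation
is at most $C2^{-(r-2)l^*}N^{-1/2}=O(N^{-1/2-c})$. Markov's inequality
completes the proof of \eqref{eq:lin}.

The variable $\Lambda(\phi)$ is a sum of independent centred terms of size
$O(1/N)$, and its variance is $V_1/n+V_2/m\ge\min(V_1,V_2)/N$. Lindeberg's
theorem gives \eqref{eq:clt}. The plug-in values of $V_1,V_2$ are consistent
because $\|\hat p-p\|_\infty\to0$ in probability.

For the last assertion, write
$J_\phi(\hat p)-J_\phi(p)=\int h\cdot(\hat p-p)+O(\|\hat p-p\|_\infty^2)$ and
apply both parts of Theorem \ref{th:dens}. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem \ref{th:rate}.} Since $r\ge2$, \eqref{eq:Lam} shows that
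$\sum_{l<l^*}2^{-rl}\|\Lambda\|_l\le\lambda^2N^{-1/2}$ with high probability.
By \eqref{eq:tail} and \eqref{eq:head}, it suffices to prove that
\[
2^{-rl}\min_k\tau_{l,k}\le\lambda^CN^{-\gamma(s,r)}\qquad\text{for }l<l^*.
\]
If $s\ge d/4$, take $k=k_l$ and use \eqref{eq:end} with $a=2$.

If $s<d/4$, take the smallest resolution $k\ge(N/x)^{2d/(4s+d)}$. It satisfies
$k_l<k\le N^2$, and
\[
2^{-rl}\tau_{l,k}\le C\lambda^2\big\{N^{-1/2}+x^{2-r}(x/N)^{4s/(4s+d)}
+2^{-rl}b_l^4\big\}.
\]
The last term is handled by \eqref{eq:end} with $a=4$. The middle term is a
power of $x$. It equals $N^{-4s/(4s+d)}$ at $x=1$, and
$x_*^{2-r-4(s+d)/(4s+d)}\le x_*^{-r}$ at $x=x_*$. \hfill$\blacksquare$

\head{D - Proof of Theorem \ref{th:low}}

We adapt the mixture arguments of \cite{BM} and \cite{LNS}. Fix a $C^\infty$
function $\chi$ supported in the interior of $D$, with $\int\chi=0$,
$|\chi|\le1$, and $|\chi|=1$ on a set of volume at least $3/4$. Put
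$\beta=\int\chi^2$. Let $\chi_1,\dots,\chi_k$ be the copies of $\chi$
transported to the $k$ cells, and define
\begin{equation}\label{eq:bump}
w_\theta=a\sum_{j\le k}\theta_j\chi_j,\qquad\theta\in[-1,1]^k,\qquad a=c_1k^{-s/d}.
\end{equation}
We have $|\Delta_y^Tw_\theta|\le Ca\min(1,k^{1/d}|y|)^T$, so
$\|w_\theta\|_\infty+|w_\theta|_s\le Cc_1$. Hence $1+w_\theta\in\F_s$ for a
small enough $c_1\le1/2$.

By symmetry assume $n=N$, and take $g=1$ and $f=1+w_\theta$. We use Le Cam's
bound. Suppose that two priors give values of $J_\phi$ lying in intervals at
distance $2\delta$, and that the two mixtures of the sample laws are at total
variation distance at most $1/2$. Then every estimator errs by at least
$\delta$ with probability at least $1/4$ at some parameter. It suffices to
treat each of the three exponents in $\gamma(s,r)$.

\medskip
(i) Let $\phi=cu^2$, so that $J_\phi=c(1+a^2\beta\sum_j\theta_j^2/k)$. With
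$k=1$, the two points $\theta=1/2$ and $\theta=1/2+c/\sqrt n$ give
$\delta\asymp n^{-1/2}$.

\medskip
(ii) Keep this $\phi$ and take the smallest $k\ge n^{2d/(4s+d)}$. Compare
$\theta=0$ with independent random signs. The likelihood ratio of the mixture
has second moment
\[
\E\Big(1+\frac{a^2\beta}k\sum_j\theta_j\theta_j'\Big)^n
\le\exp\Big(\frac{n^2a^4}{2k}\Big)\le2 ,
\]
where $\theta'$ is an independent copy of $\theta$. The total variation
distance is thus at most $1/2$, and $\delta\asymp a^2\asymp n^{-4s/(4s+d)}$.

\medskip
(iii) Take the smallest $k\ge n^{d/(2s+d)}$, let $Q=\lceil\lambda\rceil$, and put
\[
\phi(u,v)=c\,(a/Q)^r\cos\big(\pi Q(u-1)/a\big).
\]
For small $c$ we have $\|\phi\|_r\le1$. Let $B$ be binomial with parameters
$(2Q,1/2)$. Under the two priors, the $\theta_j$ are independent copies of
$(B-Q)/Q$, conditioned on $B-Q$ being even, respectively odd. Where
$|\chi_j|=1$, the cosine equals $1$ under the first prior and $-1$ under the
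second. So we may take $\delta=c(a/Q)^r/2$.

The moments $\omega_e,\omega'_e$ of the two priors agree for $e<2Q$, because a
difference of order $2Q$ annihilates polynomials of lower degree. The
allocation of the observations to the cells has a law that does not depend on
$\theta$. With probability tending to one, every cell count $\nu$ is at most
$2n/k$, and then $\nu a^2\le1$. Given the allocation, the cells are
independent. In one cell, the squared $L_2$ distance between the two mixture
densities, relative to the uniform law, is
\[
\sum_{e\le\nu}\binom\nu e(a^2\beta)^e(\omega_e-\omega_e')^2
\le4\sum_{e\ge2Q}\frac1{e!}\le\frac8{(2Q)!}.
\]
The total variation distance is therefore at most $o(1)+k\sqrt{8/(2Q)!}=o(1)$.
Here $\delta\asymp\lambda^{-r}n^{-rs/(2s+d)}$. \hfill$\blacksquare$

\head{E - Proof of Theorem \ref{th:sep}}

We show that accuracy forces each estimator to return almost the same function
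on two independent samples. This is a form of replicability, in the spirit of
\cite{ILPS}. Such an estimator cannot react to weak signals, although the
divergence does. In this part, constants may depend on everything except $n$,
and $\|\cdot\|$ is the $L_2(D)$ norm.

We treat two cases together. In the \emph{general case}, put $z=0$. In the
\emph{quadratic case}, which is the last assertion of the theorem, let $z$ be
a small nonzero multiple of $\chi$. Let
\[
\mathcal H=\Big\{w\in C(D):\ \int w=0,\ \|w\|_\infty+|w|_s\le c_0\Big\},
\]
with $c_0$ so small that $1+jz+w\in\F_s$ for $0\le j\le3$ and $w\in\mathcal H$.
In the quadratic case we also require $2c_0<\|z\|_\infty$, so that every pair
used below has $f\ne g$. With the uniform metric, $\mathcal H$ is complete.

Suppose the conclusion false. Put $\delta=1/100$. For integers $M$, let $G_M$
be the set of pairs in $\F_s^2$ such that
\[
\PP\big(|J_\phi(f_n,g_n)-J_\phi(f,g)|>M\varepsilon_n\big)\le\delta
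\qquad\text{for all }n .
\]
The sample law is continuous in $(f,g)$ for total variation, and $J_\phi(f,g)$
is continuous. By Fatou's lemma, each $G_M$ is closed. These sets increase
with $M$ and cover all the pairs under consideration.

\medskip\noindent\textbf{Step 1. Replicability.}
We claim that there are a nonempty open $\mathcal O\subset\mathcal H$ and a
constant $M_1$ with the following property. For all $w\in\mathcal O$ and all
$n$, two independent copies of $f_n$ under $1+w$ satisfy
\begin{equation}\label{eq:rep}
\PP(\|f_n-f_n'\|^2>M_1\varepsilon_n)\le8\delta,
\end{equation}
and the same holds for $g_n$ under $1+z+w$.

In the general case, Baire's theorem gives $M$ and $\mathcal O$ such that
$(1+w,1+w)\in G_M$ for $w\in\mathcal O$. By C-$\phi$, both $\phi$ and
$\nabla\phi$ vanish on the diagonal. Hence, on the range of the estimators,
\[
\phi(u,v)=-\int_v^u\!\int_v^y\partial_u\partial_v\phi(y,y')\,dy'\,dy\ge c(u-v)^2 .
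\]
So $\|f_n-g_n\|^2\le CM\varepsilon_n$ with probability at least $1-\delta$.
Compare two copies of one estimator with one copy of the other. The triangle
inequality gives the claim.

In the quadratic case we use four alternating points on a line, a simple
instance of the rigidity studied in \cite{CG}. Put $F_j=1+jz+w$. Baire's
theorem gives $M$ and $\mathcal O$ such that, for $w\in\mathcal O$, the pairs
$(F_0,F_1)$, $(F_2,F_1)$, $(F_2,F_3)$ and $(F_0,F_3)$ belong to $G_M$. Let
$\widehat F_j$ be independent estimates of $F_j$, obtained with $f_n$ for even
$j$ and with $g_n$ for odd $j$. Put $d_j=\widehat F_j-\widehat F_{j-1}$. Then
\[
\sum_{j<j'}\|d_j-d_{j'}\|^2=3\sum_{j=1}^3\|d_j\|^2-\|d_1+d_2+d_3\|^2 .
\]
The right side combines the four estimated divergences, and the same
combination of the true divergences is zero. So with probability at least
$1-4\delta$,
\[
\|\widehat F_1-\widehat F_0-\widehat F_3+\widehat F_2\|^2
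=\|d_1-d_3\|^2\le10M\varepsilon_n .
\]
Resample only $\widehat F_0$, or only $\widehat F_1$, and subtract. This gives
the claim with $M_1=40M$.

\medskip\noindent\textbf{Step 2. A local family.}
Apply Baire's theorem again, in $\mathcal O\times\mathcal O$. There are $M_2$
and nonempty open sets $\mathcal O_1,\mathcal O_2\subset\mathcal O$ such that
$(1+w,1+z+w')\in G_{M_2}$ for $w\in\mathcal O_1$ and $w'\in\mathcal O_2$. Choose
$w^{(j)}\in\mathcal O_j$. After multiplying by a factor slightly less than one,
we may assume $\|w^{(j)}\|_\infty+|w^{(j)}|_s<c_0$.

In \eqref{eq:bump}, take the smallest $k\ge n^{d/(2s+d)}$, and take $c_1$ small
with $c_1^2\le\kappa_1$. Since $a\to0$, for large $n$ we have
$w^{(j)}+w_\theta\in\mathcal O_j$ for all $\theta$. Put
\[
f_\theta=1+w^{(1)}+w_\theta,\qquad g_\theta=1+z+w^{(2)}+w_\theta .
\]

\noindent\textbf{Step 3. The estimators do not react to $\theta$.}
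By (F4), there is a continuous map $\Gamma$ from $L_2(D)$ to the unit sphere
of $\ell_2$ with
\[
\|\Gamma(y)-\Gamma(y')\|_{\ell_2}^2
=2-2\exp\big(-\delta\|y-y'\|^2/(M_1\varepsilon_n)\big).
\]
Let $S=\Gamma(f_n)$, with coordinates $S_e$. The variance of $S$ means the sum
of the variances of the $S_e$. By \eqref{eq:rep}, under every $f_\theta$ we have
$\Var_\theta S\le\delta+8\delta=9\delta$.

The Fisher information matrix of the sample in the model $(f_\theta)$ is
diagonal, with entries at most $na^2/(k\kappa_1)\le1$. Each $\E_\theta S_e$ is
a polynomial in $\theta$, and the Cram\'er--Rao inequality gives
\[
\sum_j(\partial_{\theta_j}\E_\theta S_e)^2\le\Var_\theta S_e .
\]
Now let $\theta$ be uniform on $[-1,1]^k$. Apply the Poincar\'e inequality (F4)
and sum over $e$. The variance of $\E_\theta S$ is at most $9\delta$, so the
unconditional variance of $S$ is at most $18\delta$.

Let $\theta,\theta'$ be independent and uniform. Let $f_n,f_n',g_n,g_n'$ be
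computed from conditionally independent samples from
$f_\theta,f_{\theta'},g_\theta,g_{\theta'}$. Then
$\E\|\Gamma(f_n)-\Gamma(f_n')\|_{\ell_2}^2\le36\delta$. Since $2-2/e>1$,
\begin{equation}\label{eq:ins}
\PP(\|f_n-f_n'\|^2>M_1\varepsilon_n/\delta)\le36\delta .
\end{equation}
The same argument applies to $g_n$ and $g_n'$.

\medskip\noindent\textbf{Step 4. The divergence does react.}
For four functions $F,F',G,G'$, consider the mixed difference
\[
J_\phi(F,G)-J_\phi(F',G)-J_\phi(F,G')+J_\phi(F',G')
=\int_D\int_{F'(x)}^{F(x)}\!\!\int_{G'(x)}^{G(x)}
\partial_u\partial_v\phi\ dv\,du\,dx .
\]
At the estimates, its absolute value is at most $C\|f_n-f_n'\|\,\|g_n-g_n'\|$.
In the quadratic case this needs no boundedness, since
$\partial_u\partial_v\phi=-2$.

At the true densities, we have
$f_\theta-f_{\theta'}=g_\theta-g_{\theta'}=w_\theta-w_{\theta'}$ and
$\partial_u\partial_v\phi\le-c$. The absolute value is then at least
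$c\|w_\theta-w_{\theta'}\|^2$. By the law of large numbers, this exceeds
$c\beta a^2/2$ with probability tending to one.

By Step 2, the two mixed differences are within $4M_2\varepsilon_n$ of each
other with probability at least $1-4\delta$. Combine this with \eqref{eq:ins}
for both estimators. With probability at least $1-76\delta-o(1)>0$, we get
$a^2\le C\varepsilon_n$. This is impossible for large $n$, because
$a^2\asymp n^{-2s/(2s+d)}$. \hfill$\blacksquare$

\section{Annexe}\label{sec:annexe}

We collect the standard facts used above.

\medskip\noindent\textbf{(F1)} The kernel $K_k(x,y)$ vanishes unless $x$ and $y$
lie in the same cell, and $|K_k|\le Ck$. Hence
$\|\Pi_kw\|_\infty\le C\|w\|_\infty$. Whitney's inequality gives
$\|w-\Pi_kw\|_\infty\le C|w|_sk^{-s/d}$ for $0<s<T$. These constants depend only
on $d$ and $T$. For each $s$, the class $\F_s$ is bounded in the H\"older space
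of exponent $\min(s,1/2)$. See \cite{DP}.

\medskip\noindent\textbf{(F2)} Within a cell, $K_k$ is $Ck^{1+1/d}$-Lipschitz in
each variable, by scaling. Let $k\le N$. It follows that $\Pi_kw$ oscillates by
at most $C\|w\|_\infty/N$ on each small cube. It also follows that
$\|\Pi_kw\|_\infty\le C\|w\|_\infty/N$ if $w$ has integral zero on each small
cube.

\medskip\noindent\textbf{(F3)} Bernstein's inequality states that each partial
derivative of order $a$ of $\psi\in\mathcal T_l$ is bounded by
$2^{al}\|\psi\|_\infty$. Consequently
$\|\psi\|_\infty\le2\max_{\mathcal G_l}|\psi|$. A function $\phi$ with
$\|\phi\|_r\le1$ extends to a $4\kappa_2$-periodic function of H\"older norm at
most $C$. By Jackson's theorem, $\phi=\sum_{l\ge0}\phi_l$ on $\mathcal R$, with
$\phi_l\in\mathcal T_l$ and $\|\phi_l\|_\infty\le C2^{-rl}$. For $r>1$ the series
converges in $C^1$. See \cite{Nik}.

\medskip\noindent\textbf{(F4)} On a separable Hilbert space, the kernel
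$\exp(-c\|y-y'\|^2)$ is continuous and positive definite. It therefore equals
the inner product of $\Gamma(y)$ and $\Gamma(y')$ for a continuous map $\Gamma$
into the unit sphere of $\ell_2$. If $\theta$ is uniform on $[-1,1]^k$ and $F$
is $C^1$, the Poincar\'e inequality gives
$\Var F(\theta)\le(4/\pi^2)\,\E\sum_j(\partial_jF(\theta))^2$.

\end{document}
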